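# Polynomial-Factor Hardness of Sparse Approximation in Incoherent Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a dictionary of mutual coherence $M$, near-best $N$-term approximations can be found in polynomial time when $N$ is a small multiple of $1/M$. We ask what remains possible for larger $N$, if an algorithm may use many more than $N$ atoms and leave a much larger error.

For each $0<\gamma\le1$, we show that it is NP-hard to distinguish a signal that is an exact combination of $N$ out of $m$ atoms from one that is almost orthogonal to every combination of $m^{\gamma/150}N$ atoms, even when $N\le M^{-1-\gamma}$. Thus the exponent in the coherence threshold is a computational limit. For unrestricted dictionaries the factor is $m^{1/60}$. To our knowledge, this is the first polynomial-factor NP-hardness result for sparse approximation over the reals.

For nonnegative coefficients we obtain the optimal exponent: it is NP-hard to distinguish signals needing at most $m^{\gamma}$ atoms from signals needing more than $m^{1-\gamma}$.

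Both reductions are deterministic, start from 3-SAT, and do not use the PCP theorem.

**Keywords.** Sparse representation, $N$-term approximation, incoherent dictionary, Lebesgue-type inequality, subset selection, NP-hardness, lossless expander.

## 1 Introduction

### 1.1 Sparse Approximation

Let $\mathbf\Phi$ be a matrix with nonzero columns $\phi_1,\dots,\phi_m$, called atoms. Write $\|\alpha\|_0$ for the number of nonzero entries of $\alpha$. The best $N$-term error of a signal $y$ and the mutual coherence of $\mathbf\Phi$ are

$$\sigma_N(y)=\min_{\|\alpha\|_0\le N}\|y-\mathbf\Phi\alpha\|_2,\qquad M=\max_{i\ne j}\frac{|\langle\phi_i,\phi_j\rangle|}{\|\phi_i\|_2\|\phi_j\|_2}.$$

Neither changes when the atoms are rescaled. We leave the atoms unnormalized, so that all inputs can be rational.

### 1.2 The Coherence Threshold

Computing $\sigma_N(y)$ is NP-hard in general [7, 16], but incoherence helps. Donoho, Elad and Temlyakov [9] proved stability results for $\ell^1$ minimization and for greedy selection when $N$ is below a constant multiple of $1/M$. Following [11, 20], they also compared the greedy error with $\sigma_N(y)$, and found that the comparison improves if the algorithm may use extra atoms. Livshitz [14] later showed that $2N$ steps of the orthogonal greedy algorithm give error at most $3\sigma_N(y)$ whenever $N\le1/(20M)$.

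These comparisons are *Lebesgue-type inequalities*: the algorithm returns $\hat\alpha$ with

$$\|\hat\alpha\|_0\le A\cdot N,\qquad \|y-\mathbf\Phi\hat\alpha\|_2\le B\cdot\sigma_N(y).\tag{1.1}$$

The restriction on $N$ is severe, and the experiments in [9, Section 5] show good behavior far beyond it. One might therefore hope that some efficient algorithm obeys (1.1) on a wider range, at the price of larger $A$ and $B$.

### 1.3 Hardness Properties

Theorem 2.1 rules this out. Unless P = NP, no polynomial-time algorithm achieves (1.1) with

$$A=m^{\gamma/150}\quad\text{throughout the range}\quad N\le M^{-1-\gamma},\tag{1.2}$$

however large $B$ is. This remains true if an additive error $(1-2/m)\|y\|_2$ is allowed. The zero vector already has error $\|y\|_2$.

### 1.4 Nonnegative Representation

When coefficients must be nonnegative, linear programming finds a representation if one exists, and it uses at most $m$ atoms. Theorem 3.1 shows that the exponent in this trivial bound cannot be lowered. Finding a representation with $m^{1-\gamma}$ atoms is NP-hard, even if one with $N\le\min(m^\gamma,M^{-1-\gamma})$ atoms exists.

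### 1.5 Contents

Section 2 treats signed coefficients and Section 3 nonnegative ones. Section 4 discusses earlier work and the limits of the results. Two auxiliary lemmas, both standard in substance, are proved in the Appendix.

## 2 Hardness of $N$-Term Approximation

**Theorem 2.1** *Let $0<\gamma\le1$ and $c=\gamma/150$. There is a deterministic polynomial-time map taking a 3-CNF formula $\psi$ to a rational dictionary $\mathbf\Phi$ with $m$ atoms, a rational unit vector $y$, and an integer $N\le M(\mathbf\Phi)^{-1-\gamma}$, such that:*

*(a) if $\psi$ is satisfiable, then $y=\mathbf\Phi\alpha_0$ with $\|\alpha_0\|_0\le N$ and $\|\alpha_0\|_\infty\le m^2$;*

*(b) if $\psi$ is unsatisfiable, then $\|y-\mathbf\Phi\alpha\|_2\ge1-1/m$ whenever $\|\alpha\|_0\le m^cN$.*

*If the condition on $M$ is dropped, one may take $c=1/60$.*

The proof records a truth assignment by short fingerprints, one for each of many seeds. Sparsity limits how many fingerprint values a solution can use per seed. For each pair of seeds, linear equations demand walks leading to assignments that satisfy the individual clauses and share a common fingerprint. We show that for some pair no two reachable assignments share a fingerprint. A single assignment must then satisfy every clause.

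We first normalize $\psi$. Add a clause $C_0$ consisting of three new unnegated variables, so that the zero assignment violates $C_0$. Add unused variables and repeat clauses until there are exactly $k$ variables and $k$ clauses, where $k$ is a power of two exceeding any constant we need. Assignments are vertices of the cube $\mathbb F_2^k$, in which $\xi$ is adjacent to $\xi+e_1,\dots,\xi+e_k$. For a clause $C$, let $\xi|_C\in\mathbb F_2^3$ denote the three bits it reads.

### 2.1 Trapping a Walk with Two Fingerprints

Set

$$K=k^{23},\qquad q=128k^3K^7,\tag{2.1}$$

and let $\mathbb F$ be the field with $q$ elements. It has characteristic two. For a *seed* $s\in\mathbb F$, define the fingerprint

$$h_s(\xi)=\sum_{i=1}^k\xi_is^{i-1}.$$

Each $h_s$ is additive. Two distinct assignments have the same fingerprint for at most $k-1$ seeds.

The following lemma is the main step.

**Lemma 2.2** *Let $\mathcal S\subseteq\mathbb F$ have at least $q/2$ elements. For each $s\in\mathcal S$, let $L_s\subseteq\mathbb F$ contain $0$ and have at most $K$ elements, and put $A_s=h_s^{-1}(L_s)$. Let $B_{s,t}$ be the connected component of $0$ in the subgraph of the cube induced on $A_s\cap A_t$. Then there are $s,t\in\mathcal S$ such that $h_s$ is injective on $B_{s,t}$. In particular, $|B_{s,t}|\le K$.*

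The sets $A_s$ may be exponentially large. But a point admitted by a fraction $p$ of the seeds is admitted by only a fraction $p^2$ of the pairs. This lets us discard rare points after every step of a walk.

**Proof.** Draw $s,t$ independently and uniformly from $\mathcal S$, and put $\Lambda=4K^3$. We construct nonrandom sets $P_0,\dots,P_K$ of size at most $\Lambda$, starting from $P_0=\{0\}$.

Given $P_j$, let $Q_j=P_j+\{0,e_1,\dots,e_k\}$. Call a seed *$j$-clean* if its fingerprint is injective on $Q_j$. The number of seeds that are not $j$-clean is at most

$$(k-1)\binom{(k+1)\Lambda}{2}\le k^3\Lambda^2.$$

So $s$ fails to be $j$-clean with probability at most $2k^3\Lambda^2/q=1/(4K)$.

For $\xi\in Q_j$, put

$$p_j(\xi)=\Pr[\,s\text{ is $j$-clean and }\xi\in A_s\,].$$

A $j$-clean seed has $|Q_j\cap A_s|\le K$, and so $\sum_\xi p_j(\xi)\le K$. Hence

$$P_{j+1}=\{\xi\in Q_j:\ p_j(\xi)\ge K/\Lambda\}$$

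has at most $\Lambda$ elements.

Let $\mathcal E_j$ be the event that $s$ and $t$ are both $j$-clean and $Q_j\cap A_s\cap A_t\subseteq P_{j+1}$. By independence,

$$\Pr[\mathcal E_j\text{ fails}]\le\frac{2}{4K}+\sum_{\xi\in Q_j\setminus P_{j+1}}p_j(\xi)^2\le\frac1{2K}+\frac{K^2}{\Lambda}=\frac3{4K}.$$

Some pair $(s,t)$ therefore satisfies all of $\mathcal E_0,\dots,\mathcal E_{K-1}$. Fix it.

Let $B^j$ be the set of points reachable from $0$ in at most $j$ steps inside $A_s\cap A_t$. We have $B^0=P_0$. If $B^j\subseteq P_j$ and $j<K$, then

$$B^{j+1}\subseteq Q_j\cap A_s\cap A_t\subseteq P_{j+1}.$$

Thus $B^K\subseteq Q_{K-1}\cap A_s$, so $h_s$ is injective on $B^K$ and $|B^K|\le K$. The $K+1$ nonempty sets $B^0\subseteq\dots\subseteq B^K$ cannot all be different. Once two consecutive sets agree, they equal the whole component. Hence $B^K=B_{s,t}$. □

### 2.2 Expressing Walks by Linear Equations

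For each $s,t,w\in\mathbb F$ and each clause $C$, we build a separate network $\Gamma_{s,t,w,C}$. Put

$$H(\xi)=\bigl(h_s(\xi),\,h_t(\xi),\,\xi|_C\bigr).$$

The vertices are the elements of $\mathbb F\times\mathbb F\times\mathbb F_2^3$. For each vertex $g$ and each $1\le i\le k$, there is an arc from $g$ to $g+H(e_i)$. Loops and parallel arcs are allowed. A vertex is *terminal* if its first coordinate is $w$ and its last coordinate satisfies $C$.

Each arc carries a real unknown, of either sign. Let $f$ be the vector of all these unknowns. Write $\operatorname{div}f(g)$ for outflow minus inflow at $g$. Using auxiliary real unknowns $\beta_{s,t,w}$ and $\lambda$, impose

$$\operatorname{div}f(g)=\beta_{s,t,w}\,\mathbf 1_{\{g=0\}}\quad\text{at every nonterminal vertex $g$ of }\Gamma_{s,t,w,C},\tag{2.2}$$

$$\sum_{w\in\mathbb F}\beta_{s,t,w}=\lambda\quad\text{for all }s,t\in\mathbb F.\tag{2.3}$$

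Let $X$ be the linear space of all $f$ for which these equations can be met. The vertex $0$ is never terminal for $C_0$, so $f$ determines $\beta$ and $\lambda$. Indeed, $\lambda=\lambda(f)$ is a signed sum of at most $2kq$ distinct entries of $f$, and so

$$|\lambda(f)|\le\sqrt{2kq}\,\|f\|_2.\tag{2.4}$$

We now arrange the arcs in $q^2$ overlapping *groups*, indexed by $(s,a)\in\mathbb F^2$. The group $(s,a)$ contains, for all $t,w,C$:

- the arcs of $\Gamma_{s,t,w,C}$ having an endpoint with first coordinate $a$;
- the arcs of $\Gamma_{t,s,w,C}$ having an endpoint with second coordinate $a$.

Every arc belongs to a group. A group meets at most $2q^2k$ choices of network and coordinate. Each choice gives $8q$ vertices, and at most $2k$ arcs meet each vertex. So a group has at most

$$d=32k^2q^3$$

arcs. Write $f_{\mathcal G}\in\mathbb R^d$ for the restriction of $f$ to a group $\mathcal G$, padded with zeros.

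**Lemma 2.3** *If $\psi$ is satisfiable, there is $f\in X$ with entries in $\{0,1\}$ and $\lambda(f)=1$, such that $f_{\mathcal G}\ne0$ for at most $2kq$ groups.*

**Proof.** Let $\xi^*$ satisfy $\psi$. Walk from $0$ to $\xi^*$ by turning on its nonzero bits one at a time. In every network with $w=h_s(\xi^*)$, send one unit along the image of this walk under $H$. Put zero on all other arcs.

The image walk ends at a terminal, so (2.2) and (2.3) hold with $\beta_{s,t,w}=\mathbf 1_{\{w=h_s(\xi^*)\}}$ and $\lambda=1$. The only groups used are $(s,h_s(\xi))$, where $s\in\mathbb F$ and $\xi$ is one of the at most $k+1$ points of the walk. □

**Lemma 2.4** *Suppose $\psi$ is unsatisfiable. Let $\mathcal A$ be a collection of at most $qK/2$ groups. If $f\in X$ satisfies $\|f_{\mathcal G}\|_\infty\le\rho$ for all $\mathcal G\notin\mathcal A$, then*

$$|\lambda(f)|\le2kKq\,\rho.$$

**Proof.** Put $L_s=\{0\}\cup\{a:(s,a)\in\mathcal A\}$. At most $q/2$ seeds occur in $K$ or more members of $\mathcal A$, so at least $q/2$ seeds have $|L_s|\le K$. Take the pair $s,t$ given by Lemma 2.2, and write $B=B_{s,t}$.

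Fix $w\in\mathbb F$. At most one point of $B$ has $h_s$-value $w$. Let $C$ be a clause violated by that point, or any clause if there is no such point. In $\Gamma_{s,t,w,C}$, the set $U=H(B)$ contains $0$, contains no terminal, and has at most $K$ elements. Summing (2.2) over $U$ shows that $\beta_{s,t,w}$ equals the net flow out of $U$.

Consider an arc with exactly one endpoint in $U$. Since the characteristic is two, its endpoints are $H(\xi)$ and $H(\xi+e_i)$, in some order, with $\xi\in B$ and $\xi+e_i\notin B$. As $B$ is a component, $\xi+e_i\notin A_s\cap A_t$. So one of the groups

$$(s,h_s(\xi+e_i)),\qquad(t,h_t(\xi+e_i))$$

lies outside $\mathcal A$. The arc belongs to both, and its flow is therefore at most $\rho$ in absolute value.

There are at most $2kK$ such arcs, so $|\beta_{s,t,w}|\le2kK\rho$. Sum over $w$ and use (2.3). □

### 2.3 From Groups to Atoms

The next lemma makes each group that is used cost many coordinates. Its proof is in the Appendix.

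**Lemma 2.5** *Let $d$ be a power of two and $R$ a multiple of $d^2$. In time polynomial in $R$, one can construct $\mathbf V\in\{\pm1\}^{R\times d}$ with $\mathbf V^T\mathbf V=R\,\mathbf I$ and the following property. For every $x\in\mathbb R^d$, at least $R/12$ entries of $\mathbf Vx$ have square at least $\|x\|_2^2/2$.*

We also need to turn a subspace of spread-out vectors into an incoherent dictionary.

**Lemma 2.6** *Let $W\subseteq\mathbb R^m$ be a subspace on which $\|v\|_\infty^2\le\mu\|v\|_2^2$, where $\mu\le1/2$. Let $\mathbf P$ be the orthogonal projector onto $W$, and let $\ell\in W$ have $\|\ell\|_2\le1$. Define*

$$\mathbf\Phi\alpha=\bigl(\alpha-\mathbf P\alpha,\ \langle\ell,\alpha\rangle\bigr),\qquad y=(0,1).\tag{2.5}$$

*Then $M(\mathbf\Phi)\le2\mu$. Moreover, $\mathbf\Phi\alpha=y$ exactly when $\alpha\in W$ and $\langle\ell,\alpha\rangle=1$.*

**Proof.** The Gram matrix is $\mathbf I-(\mathbf P-\ell\ell^T)$, and $0\preceq\mathbf P-\ell\ell^T\preceq\mathbf P$. Also

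$$\mathbf P_{jj}=\max\{v_j^2:\ v\in W,\ \|v\|_2\le1\}\le\mu.$$

So every entry of the positive semidefinite matrix $\mathbf P-\ell\ell^T$ has absolute value at most $\mu$. Hence $M\le\mu/(1-\mu)\le2\mu$. The last assertion follows from (2.5). □

### 2.4 Proof of the Theorem

Fix an integer $r\ge2$, and set

$$R=d^r,\qquad m=q^2R,\qquad N=2kqR,\qquad\theta=\frac1{2kKqm}.$$

Encode $f$ as the vector $\mathbf Ef=(\mathbf Vf_{\mathcal G})_{\mathcal G}\in\mathbb R^m$, which has one block of length $R$ for each group. Then

$$\|\mathbf Ef\|_2^2=R\sum_{\mathcal G}\|f_{\mathcal G}\|_2^2\ge R\|f\|_2^2,\qquad\|\mathbf Ef\|_\infty^2\le\frac dR\|\mathbf Ef\|_2^2.\tag{2.6}$$

In particular, $\mathbf E$ is injective. Put $W=\mathbf E(X)$, and define $\ell\in W$ by

$$\langle\ell,\mathbf Ef\rangle=\theta\lambda(f),\qquad f\in X.$$

By (2.4), (2.6) and $R\ge2kq$, we have $\|\ell\|_2\le1$. Let $\mathbf\Phi$ and $y$ be given by Lemma 2.6, with $\mu=d^{1-r}$. All dimensions are polynomial in $k$, and $\mathbf P$ and $\ell$ are obtained by rational linear algebra. The construction therefore takes polynomial time.

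*The satisfiable case.* Take $f$ from Lemma 2.3 and put $\alpha_0=\mathbf Ef/\theta$. Then $\mathbf\Phi\alpha_0=y$ and $\|\alpha_0\|_0\le N$. Also $\|\alpha_0\|_\infty\le d/\theta\le m^2$.

*The unsatisfiable case.* Let $\alpha$ have support $T$, with

$$|T|\le\frac{qKR}{48}=\frac{K}{96k}\,N.\tag{2.7}$$

Write $\mathbf P\alpha=\mathbf Ef$ with $f\in X$, and put $\rho=\|\alpha-\mathbf P\alpha\|_2$. Since $\alpha$ vanishes outside $T$, the part of $\mathbf Ef$ outside $T$ has norm at most $\rho$.

Let $\mathcal A$ consist of the groups whose block contains more than $R/24$ points of $T$. By (2.7), $|\mathcal A|\le qK/2$. For $\mathcal G\notin\mathcal A$, at least $R/24$ of the large entries given by Lemma 2.5 lie outside $T$. Hence

$$\rho^2\ge\frac R{48}\|f_{\mathcal G}\|_2^2\ge\|f_{\mathcal G}\|_\infty^2.$$

Lemma 2.4 now gives

$$|\langle y,\mathbf\Phi\alpha\rangle|=\theta|\lambda(f)|\le\rho/m\le\|\mathbf\Phi\alpha\|_2/m.$$

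It follows that $\|y-\mathbf\Phi\alpha\|_2^2\ge1-m^{-2}\ge(1-1/m)^2$.

*The parameters.* By (2.1), $(qd)^2=2^{66}k^{1316}$, while $(K/(96k))^{60}=96^{-60}k^{1320}$. Also $m\le(qd)^r$. So for large $k$,

$$\frac K{96k}\ge(qd)^{1/30}\ge m^{1/(30r)}.$$

Taking $r=2$ proves the assertion with $c=1/60$.

For the incoherent case take $r=\lceil2+2/\gamma\rceil\le5/\gamma$, so that $1/(30r)\ge\gamma/150$. Lemma 2.6 gives $M\le2d^{1-r}\le d^{2-r}$. Therefore

$$NM\le4kqd\le d^2\le M^{-\gamma}.$$

This proves Theorem 2.1. □

### 2.5 Interpretation of the Hardness Result

- **Lebesgue-type inequalities.** An algorithm obeying (1.1) and (1.2), even with additive error $(1-2/m)\|y\|_2$, would attain error below $1-1/m$ in case (a). It cannot do so in case (b), so it would decide 3-SAT. The same conclusion holds for randomized algorithms unless NP ⊆ BPP.

- **Exaggerated noise tolerance.** Consider the problem $(P_{0,\delta})$ of [9], which minimizes $\|\alpha\|_0$ subject to $\|y-\mathbf\Phi\alpha\|_2\le\delta$. It is NP-hard to approximate within $m^c$ for every fixed ratio $\delta/\|y\|_2\in[0,1)$.

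- **Precision.** The atoms have nearly unit norm, and $\alpha_0$ has polynomially bounded entries. The hardness does not rely on exponentially large coefficients.

## 3 Hardness of Nonnegative Representation

**Theorem 3.1** *Let $0<\gamma<1/2$. There is a deterministic polynomial-time map taking a 3-CNF formula $\psi$ to a rational dictionary $\mathbf\Phi$ with $m$ atoms, a rational vector $y$, and an integer $N\le\min(m^\gamma,M(\mathbf\Phi)^{-1-\gamma})$, such that:*

*(a) if $\psi$ is satisfiable, then $y=\mathbf\Phi\alpha_0$ with $\alpha_0\ge0$ and $\|\alpha_0\|_0\le N$;*

*(b) if $\psi$ is unsatisfiable, then every $\alpha\ge0$ with $\mathbf\Phi\alpha=y$ has $\|\alpha\|_0>m^{1-\gamma}$.*

In Section 2 the number of seeds had to exceed the list size, which limited the exponent. A nonnegative unit flow is a probability distribution on walks. This lets us use far fewer seeds, and fingerprints that separate only most of a list.

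We normalize $\psi$ as before, but choose new parameters. Fix an integer $p\ge2$, assume $k>p^3$, and put

$$h=k^p,\qquad q=k^{p+4},\qquad\Lambda=h^p,\qquad\delta=kph/q=p/k^3.$$

### 3.1 Fingerprints with Few Seeds

**Lemma 3.2** *There are additive maps $g_s:\mathbb F_2^k\to\mathbb F_q^p$, for $s\in\mathbb F_q$, computable in polynomial time, with the following property. Every $Y\subseteq\mathbb F_2^k$ has subsets $Y[s]$ such that:*

*(i) each point of $Y$ lies in $Y[s]$ for all but at most $\delta q$ seeds;*

*(ii) $g_s$ is at most $\lceil|Y|/\Lambda\rceil$-to-one on $Y[s]$.*

The Appendix derives this from the expanders of Guruswami, Umans and Vadhan [12]. We fix the subsets $Y[s]$ once for every $Y$. They are used only in the analysis.

### 3.2 The Linear System

For each $\mathbf s=(s_1,\dots,s_p)\in\mathbb F_q^p$ and each clause $C$, build a network with layers $0,\dots,k$. Each layer is a copy of the set of states

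$$(\mathbf u,z),\qquad\mathbf u=(u_1,\dots,u_p)\in(\mathbb F_q^p)^p,\quad z\in\mathbb F_2^3.$$

Put $H(\xi)=(g_{s_1}(\xi),\dots,g_{s_p}(\xi),\xi|_C)$. For $b\in\{0,1\}$, an arc labelled $b$ joins each state in layer $i-1$ to that state plus $bH(e_i)$ in layer $i$. A subscript $-j$ will mean that the $j$-th component is omitted.

There is one unknown per arc, and there are three kinds of equations.

- **(E1)** Each network carries a unit flow from the zero state in layer $0$ to the states in layer $k$ whose $z$ satisfies $C$.

- **(E2)** Fix $C,i,j,b,\mathbf s_{-j}$ and $\mathbf u_{-j}$. The total flow on arcs labelled $b$ that leave layer $i-1$ from states with this $\mathbf u_{-j}$ is the same for all $s_j$.

- **(E3)** Fix $\mathbf s$ and $\mathbf u$. The total flow entering states of layer $k$ with this $\mathbf u$ is the same for all $C$.

Write the system as $\mathbf Ax=y_0$. It has $m_0=16k^2q^{p^2+p}$ unknowns.

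If $\psi$ is satisfiable, follow the bits of one satisfying assignment in every network. This gives a solution with entries in $\{0,1\}$ and exactly $N_0=k^2q^p$ nonzeros.

### 3.3 Decoding a Sparse Solution

**Lemma 3.3** *If $\mathbf Ax=y_0$ has a solution $x\ge0$ with $\|x\|_0\le K_0=\Lambda^{p-1}/2$, then $\psi$ is satisfiable.*

**Proof.** We construct sets $Z_i\subseteq\mathbb F_2^k$ of size at most $K_0$, and decoding maps $D_{i,j}(\mathbf s_{-j},\mathbf u_{-j})\in\mathbb F_2^k$ for $1\le j\le p$. None of these depends on $C$. Begin with $Z_0=\{0\}$ and $D_{0,j}=0$.

*The decoders.* Given $Z_{i-1}$, put $Y_i=Z_{i-1}+\{0,e_i\}$, so that $|Y_i|\le\Lambda^{p-1}$. To define $D_{i,j}$, start with $Y=Y_i$. For each $l\ne j$, in increasing order, replace $Y$ by

$$\{\xi\in Y[s_l]:\ g_{s_l}(\xi)=u_l\}.\tag{3.1}$$

By Lemma 3.2(ii), at most one point survives these $p-1$ steps. Let $D_{i,j}$ be that point, or $0$ if none survives.

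Let $Z_i$ consist of the values $D_{i,1}(\mathbf s_{-1},\mathbf u_{-1})$, taken over all networks and all states in layer $i$ that receive positive flow. Each such state needs its own nonzero unknown, so $|Z_i|\le K_0$.

Say that $\xi\in Y_i$ is *lost at $(j,l)$* if the procedure for $D_{i,j}$, run on the fingerprints of $\xi$, removes $\xi$ at step $l$. The set entering that step does not depend on $s_l$. By Lemma 3.2(i),

$$\text{for fixed $\xi$ and $\mathbf s_{-l}$, at most $\delta q$ values of $s_l$ make $\xi$ lost at $(j,l)$.}\tag{3.2}$$

*The random walk.* Fix $C$ and choose $\mathbf s$ uniformly. Walk through the corresponding network, choosing outgoing arcs in proportion to their flow. By (E1), given $\mathbf s$, each arc is used with probability equal to its flow.

Let $b_1,\dots,b_k$ be the labels read, and put $\xi^i=b_1e_1+\dots+b_ie_i$. The state in layer $i$ is $(\mathbf u^i,z^i)=H(\xi^i)$, and $\xi^k$ satisfies $C$. Let $\mathcal E_i$ be the event

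$$D_{i,j}(\mathbf s_{-j},\mathbf u^i_{-j})=\xi^i\quad\text{for all }j.$$

The event $\mathcal E_0$ always holds.

For $i\ge1$ and each $l$, define

$$\zeta_l=D_{i-1,l}(\mathbf s_{-l},\mathbf u^{i-1}_{-l})+b_ie_i.$$

By (E2), $\zeta_l$ is independent of $s_l$ given $\mathbf s_{-l}$. So by (3.2), the probability that $\zeta_l$ lies in $Y_i$ and is lost at $(j,l)$ is at most $\delta$. This estimate does not condition on $\mathcal E_{i-1}$.

On $\mathcal E_{i-1}$ we have $\xi^{i-1}\in Z_{i-1}$, hence $\xi^i\in Y_i$, and also $\xi^i=\zeta_l$ for every $l$. If $\mathcal E_i$ then fails, $\xi^i$ is lost at some $(j,l)$. Therefore

$$\Pr[\mathcal E_{i-1}\setminus\mathcal E_i]\le p^2\delta,\qquad\Pr[\mathcal E_k\text{ fails}]\le kp^2\delta.$$

*The assignment.* Put $\xi^*=D_{k,1}(\mathbf s_{-1},\mathbf u^k_{-1})$. It violates $C$ with probability at most $kp^2\delta$. By (E3), its distribution is the same for all $C$. Under this common distribution, the probability of violating some clause is at most $k^2p^2\delta=p^3/k<1$. So a satisfying assignment exists. □

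### 3.4 Proof of the Theorem

Let $\nu=\lceil3/\gamma\rceil$. As $p$ grows,

$$\log_kN_0=O(p^2),\qquad\log_kK_0=p^3+O(p^2),\qquad\log_km_0=p^3+O(p^2),$$

uniformly in $k\ge2$. We can thus fix $p$, depending only on $\gamma$, so that $N_0^{\nu+1}\le m_0^\gamma$ and $K_0\ge m_0^{1-\gamma}$.

Put $R=N_0^\nu$, $m=Rm_0$ and $N=RN_0$. Let $\tilde x\in\mathbb R^m$ be $x$ with every entry repeated $R$ times. Define

$$W=\{\tilde x:\ \mathbf Ax=\lambda y_0\text{ for some }\lambda\in\mathbb R\},$$

and let $\ell\in W$ satisfy $\langle\ell,\tilde x\rangle=\lambda$. Here $\lambda$ is the sum of the two unknowns leaving the source of any one network. So $|\lambda|\le\sqrt2\|x\|_2\le\|\tilde x\|_2$, and $\|\ell\|_2\le1$.

Apply Lemma 2.6 with $\mu=1/R$. The solutions of $\mathbf\Phi\alpha=y$ are exactly the vectors $\tilde x$ with $\mathbf Ax=y_0$. Claim (a) follows from Section 3.2. Claim (b) follows from Lemma 3.3, since $RK_0\ge m^{1-\gamma}$. Finally, $N\le m^\gamma$, and $M\le2/R$ gives

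$$NM\le2N_0\le(R/2)^\gamma\le M^{-\gamma}.\qquad\square$$

The optimal exponent also holds for signed coefficients when noise is measured in the maximum norm.

**Corollary 3.4** *For every $0<\gamma<1/2$, it is NP-hard to decide whether*

$$\min\{\|\alpha\|_0:\ \|y-\mathbf\Phi\alpha\|_\infty\le1\}$$

*is at most $m^\gamma$ or exceeds $m^{1-\gamma}$.*

**Proof.** Stack the matrices $\mathbf A,\mathbf A,\mathbf I$ to form $\mathbf\Phi$, and the vectors $y_0+\mathbf1,\ y_0-\mathbf1,\ \mathbf1$ to form $y$. The constraint then says that $\mathbf A\alpha=y_0$ and $0\le\alpha\le2$. Apply Section 3.2 and Lemma 3.3, with $p$ as above. □

## 4 Comparison to Other Work

### 4.1 Earlier Hardness Results

Exact sparse approximation was shown to be NP-hard by Natarajan [16] and by Davis, Mallat and Avellaneda [7]. Building on Arora, Babai, Stern and Sweedyk [3], Amaldi and Kann [2] excluded every constant factor in the number of atoms. They also excluded the factor $2^{\log^{1-\epsilon}m}$, assuming that NP has no quasi-polynomial-time algorithms. Foster, Karloff and Thaler [10] obtained that factor with a large residual allowed, under a randomized version of the assumption.

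All these factors are $m^{o(1)}$. Theorem 2.1 gives a fixed power of $m$ and assumes only P ≠ NP. Çivril [6] studied hardness in terms of coherence for algorithms restricted to $N$ atoms, and argued that $N=O(1/M)$ is essentially the limit. Theorem 2.1 shows that the exponent of this limit persists when polynomially many more atoms are allowed.

There is a parallel history for lattices and codes. Dinur, Kindler, Raz and Safra [8] reached the factor $m^{c/\log\log m}$. Moshkovitz [15] derived polynomial factors for the closest vector problem from the projection games conjecture. A 2026 manuscript [17], which we cite from memory and do not use, obtains polynomial factors for the closest vector and binary nearest codeword problems. It also charges for the entries of a table of polynomial values. Its constraints are power sums in characteristic two, which have no direct counterpart for real coefficients.

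### 4.2 Sources of the Method

Expressing undirected connectivity by linear equations is a standard span program [13]. The sign matrix in Lemma 2.5 is the usual small sample space with four-wise independent behavior [1]. Equations (E2) and (E3) are local consistency conditions in the style of Sherali and Adams [18]. Barto and Kozik [4] earlier obtained gap theorems for lists of bounded size without the PCP theorem.

The new steps are Lemma 2.2 and its probabilistic counterpart, Lemma 3.3. In both, the failure probabilities add along a walk, so a fixed number of fingerprints at a time controls a walk of polynomial length.

### 4.3 Domain of Applicability

These are worst-case results. They do not conflict with the good typical behavior reported in [9]. Our atoms are linearly dependent, but only slightly overcomplete for the space they span.

The dictionaries of Theorem 2.1 have dependencies among fewer than $N$ atoms. The theorem therefore concerns finding any sparse approximant. It does not establish hardness under the additional promise that the $Spark_\eta$ condition of [9, Theorem 2.12] holds.

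We have not tried to optimize the exponent $1/60$. We do not know whether the factor $m^{1-\gamma}$ is also hard for signed coefficients and Euclidean error.

## Appendix: Proofs

### Proof of Lemma 2.5

By repeating rows, it suffices to treat $R=d^2$. Index the rows by $(a,b)\in\mathbb F_d^2$ and the columns by $z\in\mathbb F_d$. Put

$$\mathbf V_{(a,b),z}=(-1)^{\operatorname{Tr}(az+bz^3)},$$

where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Distinct columns are orthogonal.

The product of columns $z_1,\dots,z_4$ has average zero unless $\sum z_i=\sum z_i^3=0$. When $\sum z_i=0$,

$$\sum z_i^3=(z_1+z_2)(z_1+z_3)(z_2+z_3).$$

So the average is nonzero only when the four indices are equal in pairs.

Let $Z$ be the square of a uniformly chosen entry of $\mathbf Vx$. Then $\mathbb EZ=\|x\|_2^2$ and $\mathbb EZ^2\le3\|x\|_2^4$. The Paley–Zygmund inequality gives $\Pr[Z\ge\mathbb EZ/2]\ge1/12$. □

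### Proof of Lemma 3.2

We use the following result [12, Theorem 3.3]. Let $q$ be a prime power, let $k,p,h$ be positive integers, and let $E$ be irreducible of degree $k$ over $\mathbb F_q$. For a polynomial $F$ over $\mathbb F_q$ of degree less than $k$, put

$$g_s(F)=\bigl((F^{h^i}\bmod E)(s)\bigr)_{i=0}^{p-1}.$$

Then every set $Y$ of at most $h^p$ such polynomials satisfies

$$\sum_{s\in\mathbb F_q}|g_s(Y)|\ge\bigl(q-(k-1)(h-1)p\bigr)|Y|.\tag{A-1}$$

Identify an assignment with the polynomial having its bits as coefficients. Our $q$ and $h$ are powers of two, so each $g_s$ is additive, as observed in [5]. In characteristic two, $E$ can be found in deterministic polynomial time [19].

Suppose first that $|Y|\le\Lambda$. Join each $\xi\in Y$ to the $q$ pairs $(s,g_s(\xi))$. Inequality (A-1) holds for every subset of $Y$. By Hall's theorem, we can assign to each point $q-kph=(1-\delta)q$ of its neighbors, with no pair assigned twice.

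Let $Y[s]$ consist of the points $\xi$ to which $(s,g_s(\xi))$ is assigned. Then (i) holds, and $g_s$ is injective on $Y[s]$.

For general $Y$, split it into $\lceil|Y|/\Lambda\rceil$ parts of size at most $\Lambda$, and take the union of the resulting subsets. □
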